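# A Penalty Proof of the Lipschitz Regularity of Constrained Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Papi and Sbaraglia: a multifunction defined by independent Lipschitz constraints on a compact Lipschitz manifold is Lipschitz continuous in the Hausdorff metric. The proof minimizes a penalty function and tests the minimum in two directions. It uses no implicit function theorem, no calculus rules for generalized derivatives, and no passage from a local estimate to a global one. It also yields an explicit Lipschitz constant, which is sharp.

## 1 Introduction

The subject of this note is the dependence on $x\in X\subset\mathbb R^m$ of the set

$$U(x):=\{u\in\mathcal M:\ c(u,x)\in C\}.\tag{1.1}$$

Here $\mathcal M\subset\mathbb R^n$ is a compact Lipschitz manifold, $c$ is a Lipschitz map with values in $\mathbb R^j$, and $C\subset\mathbb R^j$ is arbitrary. Papi and Sbaraglia [9, Theorem 3.2] proved that $U$ is Lipschitz continuous when $X$ is convex and the generalized $u$-Jacobian of $c$ satisfies a uniform rank condition. Estimates of this kind control the Lipschitz constants of value functions in dynamic programming; see [8], where constraints that are $C^1$ off an exceptional set are treated.

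The proof in [9] rests on a quantitative implicit function theorem for Lipschitz maps. A semicontinuity lemma then bounds from below the radii on which the implicit functions exist, and the local estimates are chained along a segment. The size of these radii is studied further in [7].

Other proofs can be assembled from known local results. One may start from Clarke's inverse function theorem [1], or from the criteria of Rockafellar [10] and Mordukhovich [5] for the pseudo-Lipschitz property, of which [6] gives a simplified account. These routes also have two stages: a local solvability theorem with control of the modulus, followed by a compactness or continuation argument.

We replace both stages by one minimization over the whole of $\mathcal M$ and the whole parameter segment. No equation is solved locally, and the rank condition is used at a single point. Beyond standard facts about compactness, convexity and integration, we need only Rademacher's theorem: a Lipschitz map on an open subset of a Euclidean space is differentiable almost everywhere.

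The individual devices are classical. Quadratic penalization as a substitute for the implicit function theorem is familiar from McShane's proof of the multiplier rule [4]. A penalty is combined with a term linear in the segment parameter in the mean value inequalities of Clarke and Ledyaev [3]. The principle that conditions on multipliers give Lipschitz stability underlies [10]. Our one lemma adapts the separation and Fubini argument of [1]. What is offered here is their combination into a direct proof of the global theorem.

Section 2 fixes the definitions. Section 3 contains the theorem and its proof, and Section 4 proves the lemma.

## 2 Generalized Jacobians

Vectors carry the Euclidean norm and matrices the operator norm. The transpose of $P$ is $P^\top$.

**Definition 2.1** *A compact set $\mathcal M\subset\mathbb R^n$ is a $d$-dimensional **Lipschitz manifold** if it is equipped with a finite atlas of charts $(W,\psi)$. The sets $W$ are open in $\mathcal M$ and cover it, and each $\psi$ is a bijection of $W$ onto an open subset of $\mathbb R^d$, with $\psi$ and $\psi^{-1}$ Lipschitz.*

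Let $A\subset\mathbb R^m$ be open and let $c:\mathcal M\times A\to\mathbb R^j$ be Lipschitz. In a chart, $c$ becomes the Lipschitz map

$$f_\psi(v,x):=c(\psi^{-1}(v),x),\qquad (v,x)\in\psi(W)\times A.\tag{2.2}$$

Where $f_\psi$ is differentiable, $D_vf_\psi$ denotes the first $d$ columns of its Jacobian matrix.

**Definition 2.2** *The set $\partial_uc(u,x)\subset\mathbb R^{j\times d}$ is the convex hull of all limits $\lim_i D_vf_\psi(v_i,x_i)$, where $(W,\psi)$ is a chart of the atlas with $u\in W$, and $(v_i,x_i)\to(\psi(u),x)$ through points of differentiability of $f_\psi$.*

This is the set given by Definitions 2.6 and 2.8 of [9], because the Jacobians of $f_\psi$ are bounded and deleting columns commutes with taking convex hulls. It is compact, since each of the finitely many charts contributes a compact set of limits.

We also use the following notation.

- If $\pi$ is a choice of $j$ indices from $\{1,\dots,d\}$, then $P_\pi$ is the square submatrix of $P\in\mathbb R^{j\times d}$ formed by the corresponding columns.
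- $\Pi_{u,x}$ is the set of those $\pi$ for which $P_\pi$ is invertible for every $P\in\partial_uc(u,x)$.
- $\Lambda$ is the maximum of $Lip(\psi^{-1})$ over the atlas. Thus $\Lambda\le Lip_{\mathcal M}:=\max_\psi\,(Lip(\psi)+Lip(\psi^{-1}))$.
- $\ell:=\sup_{u\in\mathcal M}Lip(c(u,\cdot))$. Thus $\ell\le Lip(c)$.

## 3 The Lipschitz Estimate

**Definition 3.1** *The Hausdorff distance between nonempty bounded sets $K_1,K_2\subset\mathbb R^n$ is*

$$d_H(K_1,K_2):=\max\Big\{\sup_{u\in K_1}\operatorname{dist}(u,K_2),\ \sup_{u\in K_2}\operatorname{dist}(u,K_1)\Big\}.$$

It is a metric on nonempty compact sets. The sets $U(x)$ are compact when $C$ is closed, but we shall not need to assume this.

The following is Theorem 3.2 of [9], with an explicit constant.

**Theorem 3.2** *Let $\mathcal M$ be a compact Lipschitz manifold of dimension $d\ge j$, and let $U$ be given by (1.1). Suppose that:*

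*i) $X$ is convex, and $U(x)$ is nonempty for all $x\in X$;*

*ii) $c$ is Lipschitz on $\mathcal M\times A$, for some open set $A\supset X$;*

*iii) $\Pi_{u,x}\neq\emptyset$ whenever $x\in X$ and $u\in U(x)$, and*

$$\sup\big\{\|P_\pi^{-1}\|:\ x\in X,\ u\in U(x),\ \pi\in\Pi_{u,x},\ P\in\partial_uc(u,x)\big\}<\tau<\infty .$$

*Then*

$$d_H(U(a),U(b))\le\tau\Lambda\ell\,|a-b|\qquad\forall\,a,b\in X.\tag{3.3}$$

*In particular, $U$ is Lipschitz continuous with constant $\tau\,Lip(c)\,Lip_{\mathcal M}$.*

We use only one consequence of iii). The entries of $P_\pi^\top p$ are among those of $P^\top p$, so $|p|\le\|P_\pi^{-1}\|\,|P^\top p|$. Hence, for $x\in X$ and $u\in U(x)$,

$$|P^\top p|>|p|/\tau\qquad\forall\,P\in\partial_uc(u,x),\quad\forall\,p\in\mathbb R^j\setminus\{0\}.\tag{3.4}$$

The next lemma, proved in Section 4, says that near such a point each scalar function $p\cdot c$ has a direction of descent.

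**Lemma 3.3** *Suppose that (3.4) holds at $(\bar u,\bar x)\in\mathcal M\times A$, and let $(W,\psi)$ be a chart of the atlas with $\bar u\in W$. There is an open ball $N\subset\psi(W)\times A$, centered at $(\psi(\bar u),\bar x)$, with the following property. For each $p\in\mathbb R^j\setminus\{0\}$ there is a unit vector $h\in\mathbb R^d$ such that*

$$p\cdot\big(f_\psi(v+sh,x)-f_\psi(v,x)\big)\le-s|p|/\tau\tag{3.5}$$

*whenever $s>0$ and both $(v,x)$ and $(v+sh,x)$ lie in $N$.*

**Proof of Theorem 3.2.** Fix distinct $a,b\in X$, a point $u_0\in U(a)$, and a number $L>\tau\Lambda\ell$. Put $T:=|b-a|$, and let $\gamma:[0,T]\to X$ run along the segment from $a$ to $b$ at unit speed. We look for a point of $U(b)$ within distance $LT$ of $u_0$.

**First part (penalization).** Set $r(u,t):=c(u,\gamma(t))-c(u_0,a)$. For $k=1,2,\dots$, let $(u_k,t_k)$ minimize the continuous function

$$\Phi_k(u,t):=|u-u_0|-Lt+\frac k2\,|r(u,t)|^2\tag{3.6}$$

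over the compact set $\mathcal M\times[0,T]$, and write $r_k:=r(u_k,t_k)$. From $\Phi_k(u_k,t_k)\le\Phi_k(u_0,0)=0$ we get

$$|u_k-u_0|\le LT,\qquad |r_k|^2\le 2LT/k .$$

Along a subsequence, $(u_k,t_k)$ converges to some $(\bar u,\bar t)$. Then $r(\bar u,\bar t)=0$, that is, $c(\bar u,\gamma(\bar t))=c(u_0,a)\in C$. Therefore

$$\bar u\in U(\gamma(\bar t)),\qquad|\bar u-u_0|\le LT.\tag{3.7}$$

**Second part (proof that $\bar t=T$).** Suppose that $\bar t<T$. By (3.7) and (3.4), Lemma 3.3 applies at $(\bar u,\gamma(\bar t))$ in a chart $(W,\psi)$ around $\bar u$, and gives a ball $N$. Fix one index $k$ for which

$$t_k<T,\qquad u_k\in W,\qquad(\psi(u_k),\gamma(t_k))\in N,$$

and put $p:=kr_k$. Expand the square in $\Phi_k(u_k,t_k)\le\Phi_k(u,t)$ and use the triangle inequality. This gives, for all $(u,t)\in\mathcal M\times[0,T]$,

$$L(t-t_k)\le|u-u_k|+p\cdot\big(r(u,t)-r_k\big)+\frac k2\,|r(u,t)-r_k|^2.\tag{3.8}$$

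We test (3.8) at two points depending on a small $s>0$. In both cases the last term is $O(s^2)$, because $k$ is fixed and the maps involved are Lipschitz.

- Take $(u,t)=(u_k,t_k+s)$. Then $Ls\le\ell|p|s+O(s^2)$, so $L\le\ell|p|$. In particular $p\ne0$.
- Take $(u,t)=(\psi^{-1}(\psi(u_k)+sh),t_k)$, where $h$ is given by Lemma 3.3 for this $p$. Then $0\le\Lambda s-s|p|/\tau+O(s^2)$, so $|p|\le\tau\Lambda$.

Together these give $L\le\tau\Lambda\ell$, contrary to the choice of $L$. Hence $\bar t=T$.

**Conclusion.** Now (3.7) shows that $\operatorname{dist}(u_0,U(b))\le L|a-b|$. Take the supremum over $u_0\in U(a)$, exchange $a$ and $b$, and let $L$ decrease to $\tau\Lambda\ell$. This proves (3.3). ∎

**Remark 3.4** *The same proof gives more than was stated.*

- *Assumption iii) can be replaced by (3.4), which does not require one choice of columns to serve for all $P\in\partial_uc(u,x)$.*
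- *It suffices that $U(x)$ be nonempty for one $x\in X$, since the proof produces a point of $U(b)$ from a point of $U(a)$.*
- *The path $\gamma$ from $a$ to $b$ need only be $1$-Lipschitz. Thus, for nonconvex $X$, (3.3) holds with $|a-b|$ replaced by the length of any rectifiable path joining $a$ to $b$ in $X$. This includes Remark 3.6 of [9].*

**Remark 3.5** *No universal factor smaller than $1$ can be inserted on the right of (3.3). Let $\mathcal M$ be the unit circle, with charts $\psi^{-1}(\theta)=(\cos\theta,\sin\theta)$ on intervals of length $\pi$. Take $c(u,x)=u\cdot(0,1)-x$, $C=\{0\}$ and $X=[-\varepsilon,\varepsilon]$, where $0<\varepsilon<1$. Then $\Lambda=\ell=1$, and iii) holds for every $\tau>(1-\varepsilon^2)^{-1/2}$. So $\tau\Lambda\ell$ can be made arbitrarily close to $1$. On the other hand, $U(x)$ lies on the horizontal line at height $x$, so $d_H(U(a),U(b))\ge|a-b|$.*

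## 4 The Descent Lemma

**Proof of Lemma 3.3.** The matrices $P$ with $\min_{|p|=1}|P^\top p|>1/\tau$ form an open set. By (3.4) it contains the compact convex set $\partial_uc(\bar u,\bar x)$. Hence, for some $\delta>0$, it contains the closed $\delta$-neighborhood $K$ of that set, which is again compact and convex.

The map $D_vf_\psi$ is bounded, and by Definition 2.2 all its limit values at $(\psi(\bar u),\bar x)$ belong to $\partial_uc(\bar u,\bar x)$. So there is an open ball $N\subset\psi(W)\times A$, centered at this point, in which $D_vf_\psi\in K$ wherever $f_\psi$ is differentiable.

Given $p\neq0$, let $q$ be the element of least norm of the compact convex set $\{P^\top p:\ P\in K\}$. Then $|q|>|p|/\tau$, and by convexity $q\cdot P^\top p\ge|q|^2$ for all $P\in K$. The unit vector $h:=-q/|q|$ therefore satisfies

$$p\cdot Ph\le-|q|<-|p|/\tau\qquad\forall\,P\in K.\tag{4.9}$$

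By the theorems of Rademacher and Fubini, on almost every line parallel to $(h,0)$ the map $f_\psi$ is differentiable at almost every point lying in $N$. On such a line, $p\cdot f_\psi$ is Lipschitz and has derivative $p\cdot(D_vf_\psi)h$ almost everywhere in $N$. Integrating (4.9) gives (3.5) on these lines. They are dense and $f_\psi$ is continuous, so (3.5) holds throughout $N$. ∎
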